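# SOS-CONVEX APPROXIMATION SATURATES AT ORDER TWO EXACTLY IN DIMENSIONS FIVE AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log sos-concave maximum likelihood rests on approximating convex functions by sos-convex polynomials. We study the rate of this approximation on the unit ball $K\subset\mathbb R^p$, for functions that are smooth and convex on $2K$. Degree $d$ always gives uniform error $O(d^{-2})$. For $p\ge5$ this is the exact worst-case order, even among quartic polynomials, and for $p\ge6$ a single quartic attains it at every degree. For $p\le4$, five bounded derivatives give error $O(d^{-2-\delta})$ with an absolute $\delta>0$. As a consequence, for $p\ge 6$ there is a log-concave density on $K$ with quartic exponent at which, with probability bounded away from zero, the estimator from $n$ samples has squared Hellinger error at least $cn^{-7/(p+6)}$ at all degrees simultaneously.

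## 1. Introduction and Motivation

Suppose that we observe $x_1,\dots,x_n$ in a compact convex set $K\subset\mathbb R^p$. Hu, Cytrynbaum and Choe propose to estimate their density by

$$\beta_d\in\operatorname*{argmax}_{\rho_s:\ s\in SOSX_d}\ \sum_{i=1}^n\log\rho_s(x_i),\qquad \rho_s=\frac{e^{-s}}{\int_Ke^{-s}},\tag{1}$$

where $SOSX_d$ is the cone of sos-convex polynomials of degree at most $d$. Their comparison of (1) with the log-concave estimator of Cule et al. (2010) depends on the denseness of sos-convex polynomials among convex functions. They argue for it when $p=1$ and assume it otherwise.

Qualitative denseness is now regarded as known; see the discussion in Gammer (2026). The cost of solving (1), however, depends on the rate. Unconstrained polynomials approximate a $C^r$ function to within $O(d^{-r})$, so one might hope that (1) profits from smoothness in the same way.

We show that in dimension $p\ge5$, on the ball, no amount of smoothness improves the worst-case rate $d^{-2}$ obtained by mollification. The hard functions are quartics that are convex on a neighbourhood of the ball. Globally convex polynomials approximate them exponentially fast, so the loss is due entirely to the sum-of-squares certificate. We also show that five is the exact threshold: for $p\le4$, the rate improves by a power of $d$ for $C^5$ functions convex on that neighbourhood.

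For ordinary convex polynomials, Shvedov (1982) proved a first-order estimate, and Bondarenko et al. (2026) recently obtained order $d^{-2}$ on the ball. Ahmadi and Parrilo (2013) determined the dimensions and degrees in which convexity and sos-convexity differ, but that classification does not address approximation by polynomials of higher degree. For scalar positivity certificates with regular constraints, the optimal worst-case error is of order $d^{-4}$ (Taveira Blomenhofer et al. 2026; see also Zhao and Gan 2026). Korobenko and Sawyer (2021) study obstructions to writing a matrix function as a sum of smooth squares.

In those problems the object to be certified is essentially fixed. Here only the function values must be matched, and a perturbation of size $d^{-4}$ can change a Hessian by $d^{-2}$ near a point. Our lower bound therefore places an obstruction along an entire three-dimensional flat piece of the graph. Our upper bound perturbs the function so that only obstructions of this flat kind can remain, and shows that there is no room for them in four dimensions.

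## 2. Convexity and SOS-Convexity

From now on $K$ is the closed unit ball. We write $H_f$ for the Hessian of $f$, and $|\cdot|$ for the Euclidean or operator norm. Positive constants $c,C$ may change from line to line. They depend only on $p$ and on any parameters declared fixed.

**Definition 2.1.** *A polynomial matrix is an sos-matrix if it equals $W^TW$ for some polynomial matrix $W$. A polynomial $s$ is sos-convex if $H_s$ is an sos-matrix.*

The sos-matrices of a given size and bounded degree form a closed convex cone. In particular, this cone is closed under integration against positive measures.

A *biquadratic form* on $\mathbb R^l\times\mathbb R^m$ is a polynomial that is a quadratic form in each group of variables. The dimension threshold comes from the following two results.

**Theorem 2.2** (Calderón (1973))**.** *If $\min(l,m)\le2$, every nonnegative biquadratic form on $\mathbb R^l\times\mathbb R^m$ is a sum of squares of bilinear forms.*

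**Theorem 2.3** (Choi (1975))**.** *There is a nonnegative biquadratic form on $\mathbb R^3\times\mathbb R^3$ that is not a sum of squares.*

We also use three classical inequalities.

* (Bernstein) A polynomial $U$ of degree at most $d$ satisfies $|U'(t)|\le d(R^2-t^2)^{-1/2}\max_{[-R,R]}|U|$ for $|t|<R$. Testing against unit vectors extends this to matrix polynomials.
* (Borell 1974) A real log-concave random variable satisfies $\mathbb E\exp\big(c|X-\mathbb EX|/\sqrt{\operatorname{Var}X}\big)\le2$, with $c$ absolute.
* (Brascamp and Lieb 1976) If $V(\xi)-|\xi|^2/(2t)$ is convex, the density proportional to $e^{-V}$ has covariance at most $tI$.

## 3. The SOS-Convex Approximation Problem

Let $\mathcal F_r$ be the set of convex $f\in C^r(2K)$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$ in absolute value. For $d\ge1$ put

$$E_d(f)=\inf_{s\in SOSX_d}\|f-s\|_{\infty,K}.$$

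**Theorem 3.1.** *The following hold for all $d\ge 1$.*

*(i) In every dimension, $E_d(f)\le Cd^{-2}$ for all $f\in\mathcal F_2$.*

*(ii) If $p\ge5$, there is a quartic polynomial $f\in\bigcap_r\mathcal F_r$ with $E_d(f)\ge cd^{-2}$. If $p\ge6$, it can be chosen independently of $d$.*

*(iii) If $p\le4$, then $E_d(f)\le Cd^{-2-\delta}$ for all $f\in\mathcal F_5$, where $\delta=10^{-6}$.*

*Hence, for each $r\ge5$, $\sup_{f\in\mathcal F_r}E_d(f)$ is of order $d^{-2}$ if and only if $p\ge5$.*

We prove (ii) here, and (i) and (iii) in Section 4.

### 3.1. The Hard Quartics

Biquadratic forms are an established source of convex quartics that are not sos-convex (Ahmadi et al. 2013; Naskar and Singh 2026). We need a version with a flat piece.

Add $\varepsilon_0|\xi|^2|t|^2$ to Choi's form. For small $\varepsilon_0>0$, closedness gives a biquadratic form $B(\xi,t)\ge\varepsilon_0|\xi|^2|t|^2$ that is still not a sum of squares. Set

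$$F(\xi,t)=b\big(|\xi|^2+\eta B(\xi,t)\big),\qquad \xi,t\in\mathbb R^3 .$$

For $|t|\le2$, the second derivative of $F/b$ in the direction $(u,v)$ is at least

$$2|u|^2+2\eta\varepsilon_0|\xi|^2|v|^2-C\eta|u||\xi||v|.$$

Fix $\eta>0$ small enough that this is nonnegative. Then $F$ is convex on $\mathbb R^3\times\{|t|\le2\}$.

Write points of $\mathbb R^p$ as $(x,t,z)\in\mathbb R^\nu\times\mathbb R^3\times\mathbb R^{p-3-\nu}$, and define

$$\begin{aligned}f_a(x,t,z)&=F((a,x),t)&&(\nu=2,\ p\ge5,\ 0<a\le1),\\ f_*(x,t,z)&=F(x,t)&&(\nu=3,\ p\ge6).\end{aligned}$$

Fix $b>0$ so that all these quartics lie in $\bigcap_r\mathcal F_r$.

The matrix $\nabla_t^2F$ depends only on $\xi$. Let $Q(y)$ be its value at $\xi=(1,y)$ if $\nu=2$, and at $\xi=y$ if $\nu=3$. For $f=f_a$, and for $f=f_*$ with any $a>0$, we have

$$\nabla_t^2f(x,t,z)=a^2Q(x/a).\tag{3.1}$$

The matrix $Q$ is not an sos-matrix. Indeed, a factor $W$ would be affine in $y$ (linear if $\nu=3$), and homogenizing would write $B$ as a sum of squares.

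### 3.2. The Lower Bound

The next lemma is a quantitative form of the familiar obstruction by lowest Taylor terms (Bony et al. 2006). A scalar argument of the same kind appears in Zhao and Gan (2026, Theorem 10.10).

**Lemma 3.2.** *Fix $A\ge1$ and a symmetric polynomial matrix $Q$ of degree at most two that is not an sos-matrix. There is $c_0\in(0,1/32]$ such that, whenever $0<a\le c_0/d$, no sos-matrix $M$ of degree at most $d$ satisfies both*

$$|M(x)|\le A(a+|x|)^2\quad(|x|\le\tfrac18),\qquad |M(x)-a^2Q(x/a)|\le c_0a^2\quad(|x|\le a).$$

*In particular, taking $A$ large in terms of $Q$, every sos-matrix $M$ of degree at most $d$ satisfies*

$$\sup_{|x|\le1/8}|M(x)-a^2Q(x/a)|\ge c_0a^2.\tag{3.2}$$

*Proof.* Suppose both conditions hold. Write $a^{-2}M(ay)=W(y)^TW(y)$ and put $R=1/(8a)\ge4$. Then $\deg W\le d$ and $|W(y)|\le\sqrt A(1+|y|)$ for $|y|\le R$.

For a unit vector $e$, consider the polynomial $U(t)=(W(te)-W(0))/t$, and let $m=\max_{[-R,R]}|U|$. We have $|U(t)|\le3\sqrt A$ for $1\le|t|\le R$. Bernstein's inequality gives $|U'|\le16adm\le16c_0m$ on $[-1,1]$. Thus $m\le3\sqrt A+m/2$, and

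$$|U(t)-U(0)|\le96\sqrt A\,c_0\qquad(|t|\le1).$$

So on the unit ball $W$ is within $Cc_0$ of its affine Taylor polynomial $W_1$, and $|Q-W_1^TW_1|\le Cc_0$ there. But $Q$ has positive distance from the closed cone of sos-matrices of degree at most two. This is a contradiction for small $c_0$. □

**Proposition 3.3.** *Let $a=c_0/d$, with $c_0$ as in (3.2), and let $f$ be $f_a$ or $f_*$. Every $s\in SOSX_d$ satisfies*

$$\|s-f\|_{\infty,K/2}\ge cd^{-2},\qquad\int_{K/2}(s-f)^2\ge cd^{-4-\nu}.$$

*Proof.* Put $w=(t,z)$, and fix a smooth probability density $\varphi(w)$ supported in $|w|\le1/4$. Then

$$M(x)=\int\nabla_t^2s(x,w)\,\varphi(w)\,dw$$

is an sos-matrix of degree at most $d$. By (3.1) and two integrations by parts,

$$\Delta(x):=M(x)-a^2Q(x/a)=\int(s-f)(x,w)\,\nabla_t^2\varphi(w)\,dw.\tag{3.3}$$

No power of $d$ is lost in this step. The first claim follows from (3.2).

For the second, let $|x_0|\le1/8$. Expand $\Delta$ in tensor products of Legendre polynomials on the cube with centre $x_0$ and half-side $1/16$. The orthonormal Legendre polynomials are uniformly bounded at the midpoint, so Cauchy–Schwarz and (3.3) give

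$$|\Delta(x_0)|^2\le Cd^\nu\int_{|x|\le1/4}|\Delta|^2\le Cd^\nu\int_{K/2}(s-f)^2 .$$

Apply (3.2) again. □

This proves Theorem 3.1(ii).

**Remark 3.4** (Convexity itself is cheap)**.** Our quartics are convex on $2K$ and satisfy $H_f\succeq-C|x|^2I$ outside it. Hence $f+C4^{-j}|x|^{2j+2}$ is convex on $\mathbb R^p$ for every $j\ge1$. Globally convex polynomials therefore achieve error $O(2^{-d})$.

**Remark 3.5** (Certificates on $K$ do not help)**.** Fix polynomials $g_j$, finitely many, that are positive on $K/2$. Allow $H_s=\sum_jg_jS_j$ with sos-matrices $S_j$ of degree at most $d$, as in Curmei and Hall (2020). Part (ii) still holds.

To see this, define $M'$ like $M$, but with $g_j(0,w)$ in place of $g_j(x,w)$. Then $M'$ is an sos-matrix, and $-C|x|M\preceq M'-M\preceq C|x|M$ for $|x|\le1/8$. If $\|s-f\|_{\infty,K}\le\varepsilon a^2$ with $\varepsilon\le1$, then (3.3) gives $|M'|\le C(a+|x|)^2$ there. It also gives $|M'-a^2Q(x/a)|\le C(\varepsilon+a)a^2$ for $|x|\le a$. For $a=\varepsilon/d$ and small $\varepsilon$, this contradicts Lemma 3.2.

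**Remark 3.6** (Dimensions three and four)**.** There is a convex quartic $G$ on $\mathbb R^3$ that is not sos-convex (Ahmadi and Parrilo 2013). Apply (3.2) with $Q=H_G$, $a=c_0/d$ and $f=a^4G(x/a)$. Bernstein's inequality gives $|H_{s-f}|\le Cd^2\|s-f\|_{\infty,K}$ on $K/8$, so $E_d(f)\ge cd^{-4}$. Restriction to a hyperplane gives the same bound for $p=4$. Thus for $p=3,4$ the exponent in (iii) cannot exceed $4$.

## 4. Rates of Denseness

We first extend $f\in\mathcal F_r$, $r\ge2$, from $K$ to $\mathbb R^p$. Let $\chi$ be a smooth cutoff, equal to $1$ on $\frac32K$ and supported in the interior of $2K$. Let $\omega$ be smooth and convex, zero on $(-\infty,1]$, and of slope $1$ on $[2,\infty)$. For a large constant $A_0$, the function

$$\bar f=\chi f+A_0\,\omega(|x|^2)$$

is convex on $\mathbb R^p$ and equals $f$ on $K$. Its derivatives of orders $2,\dots,r$ are bounded by a constant, as is $|\bar f-A_0|x|^2|$. Also $H_{\bar f}\succeq I$ outside $\frac32K$.

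Fix a real even function $k$ with $\int k^2=1$ whose Fourier transform is smooth and supported in the unit ball. Put $\kappa=k^2$. Then $\hat\kappa$ is supported in the ball of radius $2$, and $\hat\kappa(0)=1$.

Dividing a cutoff by $\hat\kappa$ gives a real even Schwartz function $\vartheta$ such that $\psi=\kappa*\vartheta$ has $\hat\psi=1$ on a ball of radius $c_1\le1$ about the origin. Thus $\int\vartheta=\int\psi=1$, and all higher moments of $\psi$ vanish. We write $\kappa_\sigma=\sigma^{-p}\kappa(\cdot/\sigma)$, and likewise $\vartheta_\sigma$ and $\psi_\sigma$.

### 4.1. From Entire Functions to SOS-Convex Polynomials

The following lemma combines squared kernels, as in Fang and Fawzi (2021), with a correction by high powers, as in Shvedov (1982) and Lasserre (2006).

**Lemma 4.1.** *Fix $A\ge1$ and let $0<\sigma\le1/A$. Let $g=\kappa_\sigma*G$, where $G$ is continuous and $|G(y)|\le A(1+|y|)^2$. Suppose $H_g$ is a sum of one or two terms of the form*

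$$\int\kappa_{\sigma'}(x-y)P_y(x-y)\,dy,\qquad\sigma\le\sigma'\le A\sigma,\tag{4.1}$$

*where the $P_y$ are sos-matrices of degree at most $A$, with coefficients measurable in $y$ and bounded by $A\sigma^{-A}$. Then $E_d(g)\le Ce^{-1/\sigma}$ for $d\ge C/\sigma$.*

*Proof.* For a power series $u=\sum u_\alpha x^\alpha$, let $[u]_R=\sum|u_\alpha|R^{|\alpha|}$. This norm is submultiplicative, $\|u\|_{\infty,K}\le[u]_1$, and $[H_u]_1\le C[u]_2$.

Put $k_y(x)=(\sigma')^{-p/2}k((x-y)/\sigma')$. We have the Paley–Wiener bound $|k(z)|\le C_N(1+|z|)^{-N}e^{|\operatorname{Im}z|}$ for every $N$. Cauchy's estimate on the polydisc of radius $8$ then gives

$$[k_y]_4\le C_Ne^{C/\sigma}(1+|y|)^{-N}.$$

If $k_{y,L}$ is the Taylor polynomial of $k_y$ of degree $L$, then $[k_y^2-k_{y,L}^2]_2\le2^{1-L}[k_y]_4^2$.

Replace $k_y^2$ by $k_{y,L}^2$ in the integral defining $g$ and in the terms (4.1). We obtain a polynomial $g_1$ and an sos-matrix $S$, both of degree at most $2L+A$, with

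$$[g-g_1]_2+[H_g-S]_2\le Ce^{C/\sigma}2^{-L}.$$

Choose $L$ of order $1/\sigma$ so that this is at most $Ce^{-1/\sigma}$. Then the polynomial matrix $\Delta=H_{g_1}-S$ has $[\Delta]_1\le Ce^{-1/\sigma}$. Set

$$s=g_1+\sum_\alpha|\Delta_\alpha|\big(|x|^2+|x|^{2|\alpha|+2}\big).$$

For each $\alpha$,

$$x^\alpha\Delta_\alpha+\tfrac12|\Delta_\alpha|(1+x^{2\alpha})I=\tfrac14\sum_\pm(1\pm x^\alpha)^2\big(|\Delta_\alpha|I\pm\Delta_\alpha\big)$$

is an sos-matrix. So are $(|x|^{2|\alpha|}-x^{2\alpha})I$ and $H_{|x|^{2j+2}}-|x|^{2j}I$. Hence $s$ is sos-convex. Its degree is at most $C/\sigma$, and $\|s-g\|_{\infty,K}\le Ce^{-1/\sigma}$. □

Below we take $\sigma=C/d$. Since $E_d(f)\le1$, we may assume that $\sigma$ is small.

### 4.2. The Rate in Every Dimension

Let $f\in\mathcal F_2$. Apply Lemma 4.1 with $G=\bar f$ and the constant matrices $P_y=H_{\bar f}(y)$. Since $\kappa$ is even, $|\kappa_\sigma*\bar f-\bar f|\le C\sigma^2$. This proves Theorem 3.1(i).

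The same lemma shows that saturation requires a degenerate Hessian.

**Proposition 4.2.** *Fix $r\ge3$. If $f\in\mathcal F_r$ and $H_f\succeq\lambda I$ on $2K$, where $0<\lambda\le1$, then $E_d(f)\le Cd^{-r}$ for $d\ge C/\lambda$.*

*Proof.* We have $H_{\bar f}\succeq\lambda I$ and $|\vartheta_\sigma*H_{\bar f}-H_{\bar f}|\le C\sigma$. So $G=\vartheta_\sigma*\bar f$ is convex when $\sigma\le c\lambda$. Lemma 4.1 applies to $\kappa_\sigma*G=\psi_\sigma*\bar f$, which is within $C\sigma^r$ of $\bar f$. □

### 4.3. Removing Degeneracies That Are Not Flat

We now begin the proof of (iii). The first step changes $f$ by much less than $\sigma^2$, so that every direction with second derivative of order $\sigma^2$ also has a small fourth derivative. We use a logarithmic Laplace transform, whose regularity comes from log-concavity as in Bubeck and Eldan (2019).

**Lemma 4.3.** *Let $f\in\mathcal F_5$ and let $\sigma$ be small. There is a convex $\tilde f\in C^5(\mathbb R^p)$, with derivatives of orders $2,\dots,5$ bounded by $C$, such that $\|\tilde f-f\|_{\infty,K}\le C\sigma^{2.1}$ and, for every $y$ and every unit vector $v$,*

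$$\partial_v^2\tilde f(y)\le\sigma^{1.96}\quad\Longrightarrow\quad|\partial_v^4\tilde f(y)|\le C\sigma^{0.15}.\tag{4.2}$$

*Proof.* Put $\ell=\sigma^{0.15}$ and $\tau=\ell^6$. With $\bar f^*$ the Legendre transform of $\bar f$, define the smooth convex function

$$\Phi(x)=\tau\log\int_{\mathbb R^p}\exp\frac{x\cdot\xi-\bar f^*(\xi)}{\tau}\,d\xi,$$

and let $\tilde f=(1-\ell^9)\bar f+\ell^9\Phi$.

*Size of the perturbation* - Since $H_{\bar f}\preceq CI$, the function $\bar f^*-c|\xi|^2$ is convex. Also $|\bar f^*(\xi)|\le C(1+|\xi|^2)$, so $\bar f^*$ is Lipschitz on bounded sets, uniformly in $f$.

Let $x\in3K$. The function $\bar f(x)+\bar f^*(\xi)-x\cdot\xi$ has minimum $0$ at $\xi_0=\nabla\bar f(x)$. It is at least $c|\xi-\xi_0|^2$ everywhere, and at most $C|\xi-\xi_0|$ when $|\xi-\xi_0|\le1$. Hence $c\tau^p\le e^{(\Phi(x)-\bar f(x))/\tau}\le C$, and

$$|\Phi-\bar f|\le C\tau\log(1/\tau)\le C\ell^5\quad\text{on }3K.\tag{4.3}$$

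In particular $\|\tilde f-f\|_{\infty,K}\le C\ell^{14}=C\sigma^{2.1}$.

*Derivative bounds* - Fix $y$ and $v$. Let $\xi$ have density proportional to $\exp((y\cdot\xi-\bar f^*(\xi))/\tau)$, and put $X=v\cdot\xi$. This variable is log-concave, and $\partial_v^j\Phi(y)$ is $\tau^{1-j}$ times its $j$-th cumulant. Brascamp–Lieb gives $\operatorname{Var}X\le C\tau$. Borell's inequality then gives

$$|\partial_v^j\Phi(y)|\le C\tau^{1-j/2}\le C\ell^{-9}\qquad(2\le j\le5).$$

By polarization, $\tilde f$ has the required derivative bounds.

*Flatness* - Suppose $\partial_v^2\tilde f(y)\le\sigma^{1.96}$. Then $y\in2K$ and $\partial_v^2\Phi(y)\le\sigma^{1.96}\ell^{-9}$. Therefore

$$(\ell/\tau)^2\operatorname{Var}X\le\sigma^{1.96}\ell^{-13}=\sigma^{0.01}.$$

For $|t|\le\ell$, Borell's inequality now yields

$$0\le\Phi(y+tv)-\Phi(y)-t\,\partial_v\Phi(y)=\tau\log\mathbb E\,e^{t(X-\mathbb EX)/\tau}\le\tau\log2 .$$

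By (4.3), $\tilde f$ is within $C\ell^5$ of an affine function on this segment. Its fourth central difference with step $\ell/2$ is thus $O(\ell^5)$. That difference also equals $(\ell/2)^4(\partial_v^4\tilde f(y)+O(\ell))$, which proves (4.2). □

### 4.4. Local Sums of Squares in Dimension at Most Four

Write $H=H_{\tilde f}$ and $\langle h\rangle=1+|h|/\sigma$. We complete squares in the nondegenerate directions, in the spirit of Fefferman and Phong (1978), and apply Calderón's theorem to what remains.

**Lemma 4.4.** *Let $p\le4$. There is an absolute constant $D$ such that for every $y\in\mathbb R^p$ some sos-matrix $P_y$ of degree at most $D$ satisfies*

$$|H(y+h)-P_y(h)|\le C\sigma^{2+\delta}\langle h\rangle^D\qquad(h\in\mathbb R^p).\tag{4.4}$$

*Proof.* Let $T(h)=H_0+H_1(h)+H_2(h)$ be the quadratic Taylor polynomial of $H$ at $y$, split into homogeneous parts. Then $|H(y+h)-T(h)|\le C|h|^3$. The function $h\mapsto w^TH(y+h)w$ is nonnegative, with second derivatives at most $C|w|^2$. Taking the discriminant of its quadratic upper bound along a line gives

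$$|w^TH_1(h)w|\le C|h|\,|w|\,(w^TH_0w)^{1/2}.\tag{4.5}$$

*A spectral gap* - Put $M_j=\sigma^{-2\delta\cdot9^j}$. One of the five disjoint intervals $(\sigma^2M_j,\sigma^2M_{j+1})$, $0\le j\le4$, contains no eigenvalue of $H_0$. For that $j$ write

$$M=M_j,\qquad\mu=\sigma^2M,\qquad\Lambda=\sigma^2M^9 .$$

Since $\sigma^{-2\delta}\le M\le\sigma^{-0.014}$, we have $\mu\le\sigma^{1.96}$, $\Lambda\le1$ and $\sigma^{0.15}\le M^{-2}$.

Let $N$ be the span of the eigenvectors with eigenvalue at most $\mu$. Let $\Gamma\succeq\Lambda I$ be the restriction of $H_0$ to $N^\perp$. If either space is zero, the corresponding terms below are absent.

*Completing the square* - Write $w=\Gamma^{-1/2}\zeta+v$, with $\zeta\in N^\perp$ and $v\in N$. Then

$$w^TT(h)w=\zeta^T(I+U)\zeta+2\zeta^T(V_1+V_2)v+v^T(D_0+D_1+D_2)v,$$

where subscripts give the degree in $h$, and $U$ is symmetric with terms of degrees one and two. With $r=|h|/\sqrt\Lambda$,

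$$\begin{gathered}|U|\le C(r+r^2),\qquad|V_1|\le C|h|,\qquad|V_2|\le C|h|r,\\ |D_0|\le\mu,\qquad|D_1|\le C\sqrt\mu\,|h|,\qquad|D_2|\le C|h|^2 .\end{gathered}$$

All except the bound on $V_1$ follow directly from (4.5) and $|H_2(h)|\le C|h|^2$. For $V_1$, put $u=\Gamma^{-1/2}\zeta$ and normalize $|v|=|u|$. Then $(u\pm v)^TH_0(u\pm v)\le2|\zeta|^2$. Applying (4.5) to $u\pm v$ and subtracting gives $|u^TH_1(h)v|\le C|h||v||\zeta|$, as required.

Substitute $z=\zeta+V_1v$. We get

$$w^TT(h)w=z^T(I+U)z+2z^TYv+v^T(S+R)v,\tag{4.6}$$

where

$$\begin{gathered}S=D_0+D_1+S_2,\qquad S_2=D_2-V_1^TV_1,\\ Y=V_2-UV_1,\qquad R=V_1^TUV_1-V_1^TV_2-V_2^TV_1 .\end{gathered}$$

Thus $|Y|\le C|h|(r+r^2)$ and $|R|\le C|h|^2(r+r^2)$.

*The matrix $S$ is almost nonnegative* - Take $z=0$ and $r\le1$ in (4.6). Then $|w|\le C|v|$, and $H\succeq0$ gives $S(h)\succeq-Cr|h|^2I$. Put $r_0=M^{-2}\sqrt\Lambda=M^2\sqrt\mu$. For $|h|\le r_0$ we obtain

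$$S(h)\succeq-CM^{-2}|h|^2I.\tag{4.7}$$

For $|h|\ge r_0$ we have $|D_0+D_1(h)|\le CM^{-2}|h|^2$. Using both facts on the sphere $|h|=r_0$, and then homogeneity, shows that $S_2(h)\succeq-CM^{-2}|h|^2I$ for all $h$. So (4.7) holds for all $h$, with a larger constant. For a suitable $C$, therefore,

$$S'(h)=S(h)+CM^{-2}|h|^2I\succeq0\qquad(h\in\mathbb R^p).$$

*The matrix $S'$ hardly varies along $N$* - Every unit vector in $N$ satisfies the hypothesis of (4.2). By polarization, the fourth derivative of $\tilde f$ at $y$, restricted to $N$, has norm at most $CM^{-2}$. Since $v^TD_2(h)v=\frac12\partial_h^2\partial_v^2\tilde f(y)$ and $S_2\preceq D_2$, the quadratic part of $S'$ satisfies

$$S_2'(h)\preceq CM^{-2}|h|^2I\qquad(h\in N).$$

Consider the homogenization

$$\mathcal B(h_0,h;v)=v^T\big(h_0^2D_0+h_0D_1(h)+S_2'(h)\big)v\ge0 .$$

For a unit vector $v$, its square root is a seminorm in $(h_0,h)$. This seminorm is at most $C(\sqrt\mu\,|h_0|+|h|)$ everywhere, and at most $CM^{-1}|h|$ on $\{0\}\times N$. If $\pi$ is the orthogonal projection onto $N^\perp$, the triangle inequality gives

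$$|S'(h)-S'(\pi h)|\le CM^{-1}|h|(\sqrt\mu+|h|)\le C\sigma^2M^{-1/2}\langle h\rangle^2.\tag{4.8}$$

*The dimension count* - Restrict $\mathcal B$ to $(\mathbb R\oplus N^\perp)\times N$. The dimensions of the two factors add up to $p+1\le5$, so one of them is at most two. By Theorem 2.2, $S'(\pi h)$ is an sos-matrix.

*Definition of $P_y$* - Let $q=10^6$ and set

$$w^TP_y(h)w=z^T\big(\tfrac12I+U+(2U)^{2q}\big)z+\tfrac12|z+2Yv|^2+v^TS'(\pi h)v .$$

The univariate polynomial $\frac12+t+(2t)^{2q}$ is nonnegative, hence a sum of squares. The matrix $U$ is symmetric, and $z,v$ are linear in $w$ with coefficients polynomial in $h$. So $P_y$ is an sos-matrix of degree at most $D=4q+2$. By (4.6),

$$w^T(P_y-T)w=z^T(2U)^{2q}z+2|Yv|^2-v^TRv+v^T\big(S'(\pi h)-S(h)\big)v .$$

Let $|w|=1$. Then $|z|\le C\langle h\rangle$, $|v|\le1$ and $r\le M^{-9/2}\langle h\rangle$. Using (4.8), the right side is bounded in absolute value by

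$$C\big(M^{-9q}+\sigma^2M^{-9}+\sigma^2M^{-9/2}+\sigma^2M^{-1/2}\big)\langle h\rangle^D\le C\sigma^{2+\delta}\langle h\rangle^D .$$

The Taylor remainder is at most $C\sigma^3\langle h\rangle^3$, and (4.4) follows. □

### 4.5. Gluing

We may take $P_y$ measurable in $y$. Indeed, choose it at the points $y'\in\sigma\mathbb Z^p$, and use $P_{y'}(h+y-y')$ for $y$ in the lattice cell of $y'$. This changes only the constant in (4.4). Applying (4.4) on $|h|\le\sigma$ shows that the coefficients of $P_y$ are $O(\sigma^{-D})$.

Let $\sigma'=2\sigma/c_1$ and

$$J(x)=\int\kappa_{\sigma'}(x-y)P_y(x-y)\,dy .$$

By (4.4), $|H-J|\le C\sigma^{2+\delta}$ on $\mathbb R^p$. As a function of $x$, each integrand has Fourier transform supported in the ball of radius $c_1/\sigma$. Hence $\psi_\sigma*J=J$.

Choose $\varepsilon=C\sigma^{2+\delta}$ with $|\vartheta_\sigma*(H-J)|\le\varepsilon$, and define

$$g=\kappa_\sigma*\big(\vartheta_\sigma*\tilde f+\tfrac\varepsilon2|x|^2\big).$$

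Then

$$H_g=\psi_\sigma*H+\varepsilon I=J+\kappa_\sigma*\big(\vartheta_\sigma*(H-J)+\varepsilon I\big).$$

The last bracket is positive semidefinite at every point, so both terms have the form (4.1). Lemma 4.1 gives $E_d(g)\le Ce^{-1/\sigma}$.

The vanishing moments of $\psi$ give $\|g-\tilde f\|_{\infty,K}\le C\sigma^5+C\varepsilon$. Together with Lemma 4.3, this yields $E_d(f)\le C\sigma^{2+\delta}$ and completes the proof of Theorem 3.1. □

## 5. Statistical Limits of the Log SOS-Concave Estimator

Let $\operatorname{Hel}^2(\rho,\rho')=\int_K(\sqrt\rho-\sqrt{\rho'})^2$, and let $\beta_d$ be any maximizer in (1). The densities $\rho_{f_a}$ and $\rho_{f_*}$ are log-concave, and they are bounded above and below on $K$ by positive constants. They belong to the finite-dimensional exponential family with quartic exponents, in which ordinary maximum likelihood has squared Hellinger error $O_P(1/n)$. No choice of degree in (1) recovers that rate, even a choice made with knowledge of the true density.

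**Theorem 5.1.** *For all sufficiently large $n$ the following hold.*

*(i) If $p\ge5$, there is $a=a(n)$ such that, for $n$ independent samples from $\rho=\rho_{f_a}$,*

$$\mathbb P\Big(\operatorname{Hel}^2(\beta_d,\rho)\ge cn^{-6/(p+5)}\text{ for all }d\Big)\ge c .$$

*(ii) If $p\ge6$, then for $n$ independent samples from the fixed density $\rho=\rho_{f_*}$,*

$$\mathbb P\Big(\operatorname{Hel}^2(\beta_d,\rho)\ge cn^{-7/(p+6)}\text{ for all }d\Big)\ge c .$$

*Proof.* Let $\nu=2$ in (i) and $\nu=3$ in (ii). Put $m=\lfloor n^{1/(p+3+\nu)}\rfloor$ and $a=c_0/m$, and let $f$ be $f_a$ or $f_*$ accordingly. Both $m^{-4-\nu}$ and $m^{p-1}/n$ have the order claimed in the theorem. We obtain the first as a lower bound when $d\le m$, and the second when $d\ge m$.

### 5.1. Low Degrees

Let $s\in SOSX_m$, and fix a constant $c_2>0$ with $\rho\ge4c_2$. The set $\{\rho_s<c_2\}\cap K$ has volume at most $\operatorname{Hel}^2(\rho_s,\rho)/c_2$.

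Suppose this set contains a point of $K/2$. By convexity of $s$, it then contains the part of $K$ in a half-space through that point. In this case $\operatorname{Hel}^2(\rho_s,\rho)\ge c$.

Otherwise both densities are at least $c_2$ on $K/2$, and

$$\operatorname{Hel}^2(\rho_s,\rho)\ge c\int_{K/2}(\log\rho_s-\log\rho)^2\ge cm^{-4-\nu}.$$

The last step is Proposition 3.3, applied to $s$ plus a constant.

### 5.2. High Degrees

We show that the estimator must follow the sampling noise in small caps of $K$. Caps also underlie the minimax lower bounds of Kim and Samworth (2016).

*Test functions* - Let $j=\lfloor m/(2p)\rfloor$. Define the Fejér polynomial $\Pi$, of degree $j-1$, and a polynomial $\varphi$, of degree at most $m$, by

$$\Pi(\cos\theta)=\Big(\frac{\sin(j\theta/2)}{j\sin(\theta/2)}\Big)^2,\qquad\varphi(t)=m^4\int_{-1}^t(t-w)\,\Pi(w)^{2p}\,dw .$$

On $[-1,1]$ we have $0\le\Pi(w)\le C(1+m^2(1-w))^{-1}$, and $\Pi(w)\ge c$ when $w\ge1-2m^{-2}$. Consequently

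$$c\,\mathbf 1\{t\ge1-m^{-2}\}\le\varphi(t)\le C\big(1+m^2(1-t)\big)^{-p}\qquad(|t|\le1).$$

For a unit vector $u$, let $g_u(x)=\varphi(u\cdot x)$. Since $\varphi''$ is a square, $g_u\in SOSX_m$. Let $du$ be the uniform probability measure on the sphere. Integrating the bounds on $\varphi$ gives

$$cm^{-p-1}\le\int_Kg_u^{\,i}\le Cm^{-p-1}\quad(i=1,2,4),\qquad\sup_{x\in K}\int g_u(x)\,du\le Cm^{1-p}.\tag{5.1}$$

*Optimality* - Let $d\ge m$. Adding $tg_u$, with $t\ge0$, to the polynomial defining $\beta_d$ keeps it feasible. Differentiating the likelihood at $t=0$ gives $\int g_u\beta_d\le n^{-1}\sum_ig_u(x_i)$. Hence

$$Y_u:=\int_Kg_u\rho-\frac1n\sum_ig_u(x_i)\le\int_Kg_u(\rho-\beta_d)\le C\int_Kg_u\big|\sqrt\rho-\sqrt{\beta_d}\big|,$$

where we used $\rho-\beta_d\le2\sqrt\rho\,(\sqrt\rho-\sqrt{\beta_d})$. By Cauchy–Schwarz and (5.1),

$$Z:=\int(Y_u)_+^2\,du\le Cm^{-2p}\operatorname{Hel}^2(\beta_d,\rho).\tag{5.2}$$

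The random variable $Z$ does not depend on $d$.

*Fluctuations* - Put $V=m^{-p-1}/n$. By (5.1) and $n\ge m^{p+1}$, for large $m$ the centred variable $Y_u$ satisfies $\mathbb EY_u^2\ge cV$ and $\mathbb EY_u^4\le CV^2$. Hölder's inequality gives $\mathbb E(Y_u)_+=\frac12\mathbb E|Y_u|\ge c\sqrt V$.

Thus $\mathbb EZ\ge cV$ and $\mathbb EZ^2\le CV^2$. By the Paley–Zygmund inequality, $Z\ge cV$ with probability at least $c$. On that event, (5.2) gives $\operatorname{Hel}^2(\beta_d,\rho)\ge cm^{p-1}/n$ for every $d\ge m$. □

## 6. Conclusion

For smooth functions convex on twice the unit ball, the denseness behind log sos-concave estimation has worst-case order $d^{-2}$ exactly when $p\ge5$. The threshold comes from a count of variables. After regularization, $m$ flat directions leave a biquadratic form in $m$ and $p-m+1$ variables, and both numbers can reach three only when $p\ge5$.

We have not optimized $\delta$. For $p=3,4$ the best exponent over $\mathcal F_r$, $r\ge5$, lies between $2+\delta$ and $4$, and we leave its value open. We also do not claim that the exponents in Theorem 5.1 are sharp.
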